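\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\hl}{hl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Rumor source obfuscation with multiple observations:\\ the exact price of a second snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}
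\maketitle

\begin{abstract}
Adaptive diffusion hides the source of a rumor from an adversary who sees one snapshot of the infected nodes. R\'acz and Richey showed that on regular trees it fails against several independent snapshots, and asked whether other protocols, or other networks, behave differently. We determine when a protocol that eventually informs every node can hold such an adversary to within a constant factor of random guessing. We show that
(1) on a vertex-transitive graph this is possible against two snapshots if and only if the graph has polynomial growth, and the best factor is then exactly $2^{D}$, where $D$ is the Hirsch length of the automorphism group; and
(2) on a general unimodular random network, amenability is necessary, and given amenability the best factor is $1$ for one snapshot, $2^{D}$ for two, and of order $k^{D/2}$ for $k$, where $D \in \{0,1,\ldots,\infty\}$ depends only on the symmetries of the network.
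Thus a network that withstands two snapshots withstands any fixed number. On graphs of exponential growth we also determine, up to a logarithmic factor, the least possible cost of spreading the rumor locally.
\end{abstract}

\section{Introduction} \label{sec:intro}

A user of an anonymous messaging platform rarely posts only once. Each message spreads over the same network from the same node, so an observer who records how far several messages have traveled can compare the records. This paper asks on which networks a spreading protocol can protect the user against such an observer.

\textbf{Rumor source detection.}
Shah and Zaman~\cite{SZ11,SZ16} showed that a single snapshot of the susceptible-infected model on a regular tree of degree at least three reveals the source with constant probability. Wang~et~al.~\cite{Wang} showed that this probability tends to one as independent snapshots accumulate. Beyond trees, Goenka, Keevash, and Przyby{\l}owski~\cite{GKP} recently studied locating the start of a random walk on a vertex-transitive graph from its trace. In all of these works the spreading mechanism is given.

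\textbf{Rumor source obfuscation.}
Fanti~et~al.~\cite{Fanti15,Fanti17} proposed to design the mechanism instead. Their adaptive diffusion achieves \emph{perfect obfuscation} on the line, on regular trees, and on the square grid: if a snapshot contains $n$ nodes, then the maximum likelihood estimator (MLE) finds the source with probability $(1+o(1))/n$. R\'acz and Richey~\cite{RR} showed that on regular trees this guarantee is fragile. Under any adaptive diffusion, two independent snapshots give a detection probability of order at least $1/\log n$, and three give a constant. The main question they left open is whether some other protocol can resist multiple snapshots. They also asked what happens on other graphs, and whether correlation between messages can help.

\textbf{Our results.}
We consider all protocols that eventually reach every node, on all vertex-transitive graphs and all unimodular random networks. The latter class contains all local limits of finite graphs. We compute the smallest factor by which two snapshots improve on random guessing, and we compute its order of magnitude for $k$ snapshots. The answer depends on two things only: whether the network is amenable, and a notion of dimension for its automorphism group. Each dimension of symmetry costs a factor of two.

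The closest mathematical precedent comes from ergodic theory. Hochman~\cite{Hochman} proved that a F{\o}lner sequence in a group containing $\Z^{r}$ has doubling constant at least $2^{r}$, and that this is attained in abelian groups of rank $r$. Lindenstrauss~\cite{Lin} had shown that the lamplighter group has no F{\o}lner sequence of bounded doubling. In nilpotent Lie groups, the Brunn--Minkowski and Pr\'ekopa--Leindler inequalities hold with the topological dimension~\cite{LM,TaoBlog,Pozuelo}, and we follow that literature in inducting over a central series. We also rely on the structure theory of approximate groups~\cite{BGT,Carolino,Tao}, which Tessera and Tointon~\cite{TT} applied to transitive graphs.

\subsection{Networks, protocols, and the adversary} \label{sec:model}

A \emph{network} is an infinite, connected, locally finite graph $G=(V,E)$. Its vertices and oriented edges may carry \emph{marks} from a Polish space, which isomorphisms must preserve. Marks model any information that persists from one message to the next. We write $B_{r}(v)$ for the closed ball of radius $r$ around $v$, and $\partial S$ for the outer vertex boundary of $S$.

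A \emph{protocol} assigns to each source $v$ the law $\p_{v}$ of a sequence of infected sets
\[
\{v\} = V_{0} \subseteq V_{1} \subseteq \cdots, \qquad V_{t+1} \subseteq V_{t} \cup \partial V_{t}.
\]
This is the general information diffusion process of~\cite{RR}. We require the assignment to be measurable and \emph{invariant}, meaning that it commutes with isomorphisms of networks. So a protocol may use the entire network and its marks, but it has no other way to tell nodes apart. A protocol is \emph{exhaustive} if $\bigcup_{t} V_{t} = V$ almost surely. Equivalently, the local spreading radius
\[
R_{t} := \max \{ r : B_{r}(v) \subseteq V_{t} \}
\]
of~\cite{RR} tends to infinity almost surely. To \emph{flood} a finite connected set $T \supseteq V_{t}$ means to repeat the step $V_{t+1} = (V_{t} \cup \partial V_{t}) \cap T$, which fills $T$ in fewer than $|T|$ steps.

The source is the root $o$ of a possibly random rooted network $(G,o)$. The adversary knows $G$, the protocol, and the time $t$. It sees $k$ snapshots $V_{t}^{1}, \ldots, V_{t}^{k}$, which are independent given $(G,o)$, and it outputs a guess $\wh{v}$ using an invariant, possibly randomized, estimator. The MLE with uniform tie-breaking is an example. We define the \emph{advantage} of the adversary and the \emph{price of $k$ snapshots} by
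\begin{equation} \label{eq:adv}
\Adv_{k}(t) := \sup_{\wh{v}} \, \E \left[ |V_{t}^{1}| \, \one_{\{\wh{v} = o\}} \right],
\qquad
\Pi_{k} := \inf \, \liminf_{t \to \infty} \Adv_{k}(t),
\end{equation}
where the infimum is over all exhaustive protocols. When the snapshots have a deterministic size $n$, the best detection probability is $\Adv_{k}(t)/n$. A uniform guess from $V_{t}^{1}$ has advantage exactly $1$, and the adversary may ignore snapshots, so $1 \leq \Adv_{1} \leq \Adv_{2} \leq \cdots$. Perfect obfuscation corresponds to $\Adv_{k}(t) \to 1$.

The group $\Gamma := \Aut(G)$, with the topology of pointwise convergence, is totally disconnected and locally compact, and the vertex stabilizers $\Gamma_{v}$ are compact and open. Let $\Lambda$ be a compactly generated open subgroup. If $\Lambda$ has a compact open normal subgroup $W$ such that $\Lambda/W$ is virtually nilpotent, let $\hl(\Lambda)$ be the \emph{Hirsch length} of $\Lambda/W$. This is the number of infinite factors in a subnormal series whose factors are finite or cyclic, and it does not depend on $W$. Otherwise let $\hl(\Lambda) := \infty$. Note that $\hl$ is monotone under inclusion. The \emph{symmetry dimension} of $G$ is
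\[
D(G) := \sup \{ \hl(\Lambda) : \Lambda \leq \Aut(G) \text{ is open and compactly generated} \}.
\]
If $G$ is vertex-transitive then $D(G) = \hl(\Aut(G))$, and by Trofimov's theorem (\cite{Trofimov}; see~\cite[Theorem~2.1]{TT}) this is finite if and only if $G$ has polynomial growth. For a Cayley graph of a virtually nilpotent group, $D(G)$ is the Hirsch length of that group.

\subsection{Results: vertex-transitive graphs}

\begin{theorem}[Two snapshots on transitive graphs] \label{thm:transitive}
Let $G$ be an infinite, connected, locally finite, vertex-transitive graph.
\begin{enumerate}[(a)]
\item If $G$ does not have polynomial growth, then $\Adv_{2}(t) \to \infty$ for every exhaustive protocol.
\item If $G$ has polynomial growth and $D = D(G)$, then $\liminf_{t} \Adv_{2}(t) \geq 2^{D}$ for every exhaustive protocol. Moreover, there is an exhaustive protocol with
\[
\Adv_{1}(t) \to 1 \qquad \text{and} \qquad \Adv_{2}(t) \to 2^{D} \qquad \text{as } t \to \infty.
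\]
\end{enumerate}
\end{theorem}

In particular, no exhaustive protocol on any transitive graph is perfectly obfuscating against two snapshots. On $\Z^{d}$ the price is $2^{d}$. The exponent is not the degree of growth: balls in the discrete Heisenberg group have volume of order $r^{4}$, but the price is $8$. On a nonamenable graph such as a regular tree, part~(a) already holds for one snapshot. Its content lies in the amenable graphs, such as lamplighter graphs and graphs of intermediate growth, where we will see that $\Pi_{1} = 1$ and yet $\Pi_{2} = \infty$.

\subsection{Results: general networks}

A random rooted network $(G,o)$ is \emph{unimodular} if it satisfies the mass transport principle
\[
\E \sum_{v \in V} m(G,o,v) = \E \sum_{v \in V} m(G,v,o)
\]
for every measurable invariant $m \geq 0$. This expresses that the source is a uniformly random node. We use two standard facts~\cite{AL}. A property that almost surely holds at the root almost surely holds at every vertex. A fixed transitive graph is unimodular if and only if its automorphism group is. Following~\cite[Section~8]{AL}, we call $(G,o)$ \emph{amenable} if there are measurable invariant probability vectors $\lambda_{n}(v,\cdot)$ on $V$ such that almost surely $\| \lambda_{n}(u,\cdot) - \lambda_{n}(v,\cdot) \|_{1} \to 0$ for all $u,v \in V$. For unimodular transitive graphs this is the usual notion.

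\begin{theorem}[The price of $k$ snapshots] \label{thm:general}
Let $(G,o)$ be a unimodular random network with $D(G) = D$ almost surely,\footnote{This holds for some $D$ whenever $(G,o)$ is ergodic, because $D(G)$ is a measurable function of the unrooted network. Indeed, $D(G) = \sup_{\ell} \hl(\Lambda_{\ell})$ in the notation of Section~\ref{sec:reduction}. Join two points of the orbit $\Lambda_{\ell} o$ if their distance is at most $\ell$. Then $\hl(\Lambda_{\ell})$ is finite exactly when this graph has polynomial growth, and in that case it equals its asymptotic dimension~\cite{DS}.} where $0 \leq D \leq \infty$.
\begin{enumerate}[(a)]
\item If $(G,o)$ is not amenable, then $\Pi_{k} = \infty$ for all $k \geq 1$.
\item If $(G,o)$ is amenable, then
\[
\Pi_{1} = 1 \qquad \text{and} \qquad \Pi_{2} = 2^{D}.
\]
\item If $(G,o)$ is amenable and $D < \infty$, then for all $k \geq 2$,
\[
(2k)^{D/2} \leq \Pi_{k} \leq C_{D} \, k^{D/2},
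\]
where $C_{D}$ depends only on $D$, and $C_{0} = 1$.
\end{enumerate}
\end{theorem}

So $\Pi_{2}$ is always a power of two or infinite, and $\Pi_{2} < \infty$ implies $\Pi_{k} < \infty$ for every $k$. Perfect obfuscation against two snapshots, or equivalently against any fixed number, is possible along a sequence of times exactly on the amenable networks with $D=0$.

Three examples illustrate the role of symmetry. First, give each node of an amenable network an independent uniform mark in $[0,1]$. This is a random seed that the node reuses for all messages, an idea also behind the persistent routing in Dandelion++~\cite{Dandelion}. Then $D=0$, so the correlation created by the seeds makes $\Pi_{k} = 1$ for all $k$, even though the adversary knows them. Second, if nodes of $\Z^{d}$ that agree in their first $j$ coordinates share a seed, then $\Pi_{2} = 2^{d-j}$. Third, take a Cayley graph of a group $\Z^{2} \rtimes \Z$ of exponential growth, with edges marked by generators. Then $\Pi_{2} = \infty$, but one seed per coset of $\Z^{2}$ lowers the price to~$4$.

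\subsection{Results: local spreading against multiple snapshots}

Our last result measures the advantage against the radius $R_{t}$. It shows that the dichotomy of Theorem~\ref{thm:transitive} is compatible with fast spreading, and it quantifies the divergence in part~(a) under exponential growth.

\begin{theorem}[Local spreading and obfuscation] \label{thm:local}
Let $G$ be as in Theorem~\ref{thm:transitive}.
\begin{enumerate}[(a)]
\item If $G$ has polynomial growth, then there are a protocol and $C < \infty$ such that $R_{t} \geq t/12$ and $\Adv_{k}(t) \leq C^{k}$ for all $k$ and $t$.
\item If $G$ has exponential growth, then there is $c>0$ such that for every protocol, every $t$, and every $R \geq 2$ with $\p(R_{t} \geq R) \geq 1/2$,
\[
\Adv_{2}(t) \geq c \, \frac{R}{\log R}.
\]
\item On the Diestel--Leader graph $\mathrm{DL}(2,2)$, which has exponential growth, there is a deterministic exhaustive protocol with $\Adv_{k}(t) \leq 8 R_{t} + 12$ for all $k$ and $t$.
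\end{enumerate}
\end{theorem}

\subsection{Organization}

Section~\ref{sec:mle} gives a formula for the advantage and shows that amenability is necessary. Section~\ref{sec:detection} proves the lower bounds in Theorems~\ref{thm:transitive} and~\ref{thm:general}, and Section~\ref{sec:obfuscation} constructs protocols that match them. Theorem~\ref{thm:local} is proved in Section~\ref{sec:local}, and Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Maximum likelihood estimation and amenability} \label{sec:mle}

We first dispose of transitive graphs that are not unimodular. Such a graph is nonamenable~\cite[Section~8.2]{LP}, so for some $\iota > 0$ every finite set has $|\partial S| \geq \iota |S|$. Let $S^{\circ} := \{ v : B_{R}(v) \subseteq S \}$, so that $|S| \geq (1+\iota)^{R} |S^{\circ}|$. Guessing uniformly from $(V_{t}^{1})^{\circ}$ shows that
\[
\Adv_{1}(t) \geq (1+\iota)^{R} \, \p(R_{t} \geq R).
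\]
Since these graphs have exponential growth, this proves Theorems~\ref{thm:transitive} and~\ref{thm:local} for them. From now on $(G,o)$ is unimodular.

A \emph{kernel} $\mu$ assigns to each vertex $v$ a finitely supported probability measure $\mu(v,\cdot)$ on finite sets containing $v$. A protocol defines the kernels $\mu_{t}(v,S) := \p_{v}(V_{t} = S)$. For a kernel $\mu$ and a vertex $u$, let
\begin{equation} \label{eq:J}
J_{k}(\mu;u) := \sum_{S_{1} \ni u} \; \sum_{S_{2}, \ldots, S_{k}} \; \max_{v \in V} \prod_{i=1}^{k} \mu(v,S_{i}).
\end{equation}

\begin{lemma} \label{lem:formula}
We have $\Adv_{k}(t) = \E [ J_{k}(\mu_{t};o) ]$, and the MLE attains the supremum in~\eqref{eq:adv}.
\end{lemma}

\begin{proof}
For $\bS = (S_{1}, \ldots, S_{k})$, let $L_{\bS}(v) := \prod_{i} \mu_{t}(v,S_{i})$, and let $q_{\bS}(v)$ be the probability that a given estimator outputs $v$. Send mass $\sum_{\bS : u \in S_{1}} L_{\bS}(v) q_{\bS}(v)$ from $v$ to $u$. The expected mass leaving $o$ is $\E[|V_{t}^{1}| \one_{\{\wh{v} = o\}}]$. The mass entering $o$ is $\sum_{\bS : o \in S_{1}} \sum_{v} L_{\bS}(v) q_{\bS}(v)$. This is at most $J_{k}(\mu_{t};o)$, with equality for the MLE.
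\end{proof}

We will also need the following standard fact.

\begin{lemma} \label{lem:unimodular}
Almost surely, $\Gamma = \Aut(G)$ is a unimodular group.
\end{lemma}

\begin{proof}
It suffices to show that $|\Gamma_{u} v| = |\Gamma_{v} u|$ for all $u,v \in \Gamma o$, since the ratio of these numbers is the ratio of the Haar measures of $\Gamma_{u}$ and $\Gamma_{v}$. Fix $\ell$. From each $u$, send mass $1/|\Gamma u \cap B_{\ell}(u)|$ to each $v \in \Gamma u \cap B_{\ell}(u)$ with $|\Gamma_{u} v| > |\Gamma_{v} u|$. At most one unit leaves $o$. Each $\Gamma$-orbit of such pairs inside $\Gamma o$ contributes strictly more to the mass leaving $o$ than to the mass entering $o$. So almost surely there are none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Suppose that $\Pi_{1} < \infty$. Then there are a protocol, a constant $C$, and times $t_{n}$ such that $\Adv_{1}(t_{n}) \leq C$ and $\p(R_{t_{n}} < 2^{n}) \leq 2^{-n}$. Let $\nu_{n}(S) := \max_{v} \mu_{t_{n}}(v,S)$ and $Z_{n}(u) := \sum_{S \ni u} \nu_{n}(S)$. By Lemma~\ref{lem:formula}, $\E[Z_{n}(o)] \leq C$. By summability in $n$, almost surely $2^{-n} Z_{n}(v) \to 0$ and $\p_{v}(R_{t_{n}} \geq 2^{n}) \to 1$ for $v=o$, and hence for all $v$. Define
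\[
\lambda_{n}(v,y) := \sum_{S \ni y} \frac{\nu_{n}(S)}{|S|} \min \left\{ 1, \, 2^{-n} \dist(v, V \setminus S) \right\}.
\]
The total mass of $\lambda_{n}(v,\cdot)$ is finite and at least $\p_{v}(R_{t_{n}} \geq 2^{n})$. Furthermore,
\[
\| \lambda_{n}(u,\cdot) - \lambda_{n}(v,\cdot) \|_{1} \leq 2^{-n} \dist(u,v) \left( Z_{n}(u) + Z_{n}(v) \right) \to 0.
\]
Normalizing these vectors, with the point mass at $v$ in place of a zero vector, shows that $(G,o)$ is amenable.
\end{proof}

\section{Source detection} \label{sec:detection}

Here is the idea behind the lower bounds. Suppose that on $\Z^{D}$ the snapshot is a uniformly random translate of a set $F$ containing the source. There are $|F|^{2}$ equally likely ways to place two snapshots around the source. The adversary learns only their relative displacement, which lies in $F-F$, and for each displacement its guess is right for one placement. Its advantage is therefore $|F-F|/|F|$. For thick sets this is at least about $2^{D}$, by the Brunn--Minkowski inequality, and in a general group it can be bounded only if $F$ has nilpotent structure.

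To turn this into a proof we must allow random shapes of different sizes, arbitrary positions of the source within a shape, and networks with many orbits. We do this through a functional inequality on groups.

\subsection{Reduction to an inequality on groups} \label{sec:reduction}

Let $\Lambda$ be a unimodular locally compact group, and write $|\cdot|$ for its Haar measure. For functions $f_{1}, \ldots, f_{k} \geq 0$ on $\Lambda$, define
\[
\Phi(f_{1}, \ldots, f_{k}) := \int_{\Lambda^{k-1}} \sup_{\gamma \in \Lambda} \; f_{1}(\gamma) \prod_{i=2}^{k} f_{i}(h_{i} \gamma) \, dh_{2} \cdots dh_{k}.
\]
The functional $\Phi$ is monotone and sublinear in each argument, and it is unchanged when one argument is translated on the left. By unimodularity it is symmetric. For instance, the substitutions $\gamma \to h_{2}^{-1} \gamma$, then $h_{i} \to h_{i} h_{2}$ for $i \geq 3$, then $h_{2} \to h_{2}^{-1}$, exchange $f_{1}$ and $f_{2}$.

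Suppose now that $\Lambda$ is totally disconnected and generated by a compact open symmetric set $\Sigma \ni 1$. Call a pair $(f,F)$ \emph{$R$-padded} if $F \subseteq \Lambda$ is compact and open, $f \geq 0$ is locally constant, and $\{f>0\} \Sigma^{R} \subseteq F$. Let
\[
\kappa_{k}(R) := \inf \left\{ \Phi(f_{1}, \ldots, f_{k}) \prod_{i=1}^{k} |F_{i}|^{1/k} \; : \; \text{each } (f_{i},F_{i}) \text{ is $R$-padded and } \int f_{i} = 1 \right\}.
\]
This is nondecreasing in $R$ and does not depend on the normalization of the Haar measure.

For $\ell \geq 1$, let $\Lambda_{\ell}$ be the subgroup of $\Gamma$ generated by $\Sigma := \{ \gamma : \dist(o,\gamma o) \leq \ell \}$. It is open, and hence unimodular by Lemma~\ref{lem:unimodular}. Every compactly generated subgroup of $\Gamma$ lies in some $\Lambda_{\ell}$, so $D(G) = \sup_{\ell} \hl(\Lambda_{\ell})$.

\begin{lemma} \label{lem:reduction}
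Let $\kappa_{k}$ be defined with respect to $(\Lambda_{\ell},\Sigma)$. For every protocol and all $t$ and $R$,
\[
J_{k}(\mu_{t};o) \geq \kappa_{k}(R) \, \p_{o}(R_{t} \geq \ell R)^{k}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda = \Lambda_{\ell}$. Choose a representative $F$ of each $\Lambda$-orbit of nonempty finite subsets of~$V$. Its setwise stabilizer $\Lambda_{F}$ is compact and open, and for any function $\phi \geq 0$,
\begin{equation} \label{eq:orbit}
\sum_{S \in \Lambda F} \phi(S) = \frac{1}{|\Lambda_{F}|} \int_{\Lambda} \phi(h^{-1} F) \, dh.
\end{equation}
Define
\[
\wt{F} := \{ \gamma \in \Lambda : \gamma o \in F \}, \qquad
f_{F}(\gamma) := \frac{\mu_{t}(\gamma o, F)}{|\Lambda_{F}|} \one_{\{ B_{\ell R}(\gamma o) \subseteq F \}}.
\]
The pair $(f_{F},\wt{F})$ is $R$-padded. By invariance and~\eqref{eq:orbit}, $\sum_{F} \int f_{F} = \p_{o}(R_{t} \geq \ell R)$. Now restrict the maximum in~\eqref{eq:J} to $v \in \Lambda o$, and apply~\eqref{eq:orbit} to each of the $k$ sums. This gives
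\begin{align*}
J_{k}(\mu_{t};o)
&\geq \sum_{F_{1}, \ldots, F_{k}} \int_{\Lambda^{k}} \one_{\{h_{1} \in \wt{F}_{1}\}} \max_{\gamma} \prod_{i=1}^{k} f_{F_{i}}(h_{i} \gamma) \, dh_{1} \cdots dh_{k} \\
&= \sum_{F_{1}, \ldots, F_{k}} |\wt{F}_{1}| \, \Phi(f_{F_{1}}, \ldots, f_{F_{k}}),
\end{align*}
where we substituted $\gamma \to h_{1}^{-1} \gamma$ and $h_{i} \to h_{i} h_{1}$ for $i \geq 2$. By the symmetry of $\Phi$ we may replace $|\wt{F}_{1}|$ by the arithmetic mean of the $|\wt{F}_{i}|$, which is at least their geometric mean. Each term is then at least $\kappa_{k}(R) \prod_{i} \int f_{F_{i}}$, and summing proves the lemma.
\end{proof}

\subsection{Groups of finite Hirsch length}

For $k \geq 2$ let $c_{k} := ( k^{k} / (k-1)^{k-1} )^{1/2}$. Note that $c_{2} = 2$ and $c_{k} \geq \sqrt{2k}$.

\begin{proposition} \label{prop:nilpotent}
If $\hl(\Lambda) = D < \infty$, then $\lim_{R \to \infty} \kappa_{k}(R) \geq c_{k}^{D}$ for all $k \geq 2$.
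\end{proposition}

We start on the real line. Barthe's reverse Brascamp--Lieb inequality~\cite{Barthe} states the following. Let $u_{i}$ be unit vectors in a Euclidean space and let $a_{i} > 0$ be such that $\sum_{i} a_{i} u_{i} \otimes u_{i}$ is the identity. If measurable functions $\Psi, p_{i} \geq 0$ satisfy $\Psi(\sum_{i} a_{i} \theta_{i} u_{i}) \geq \prod_{i} p_{i}(\theta_{i})^{a_{i}}$ for all real $\theta_{i}$, then $\int \Psi \geq \prod_{i} ( \int p_{i} )^{a_{i}}$. We claim that for continuous integrable $g_{i} \geq 0$ on $\R$,
\begin{equation} \label{eq:barthe}
\Phi(g_{1}, \ldots, g_{k}) \geq c_{k} \prod_{i=1}^{k} \| g_{i} \|_{k/(k-1)}.
\end{equation}
To see this, let $P$ be the orthogonal projection of $\R^{k}$ onto the hyperplane $\sum_{i} z_{i} = 0$. Take $a_{i} = a := (k-1)/k$, let $u_{i}$ be the image of the $i$th basis vector under $P/\sqrt{a}$, and put $p_{i}(\theta) := g_{i}(\sqrt{a}\,\theta)^{1/a}$ and $\Psi(y) := \sup_{Pz=y} \prod_{i} g_{i}(z_{i})$. Barthe's inequality gives $\int \Psi \geq a^{-(k-1)/2} \prod_{i} \|g_{i}\|_{1/a}$. The map $(h_{2}, \ldots, h_{k}) \mapsto P(0,h_{2}, \ldots, h_{k})$ has Jacobian $k^{-1/2}$, so $\Phi = \sqrt{k} \int \Psi$, and~\eqref{eq:barthe} follows. For $k=2$ this is the Pr\'ekopa--Leindler inequality.

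On $\Z$ the inequality~\eqref{eq:barthe} is false, as point masses show. We repair it by testing each $f_{i}$ only against slowly varying functions, and this weaker form has the merit of passing to group extensions. Call a positive function $\alpha$ on a discrete group $H$ \emph{$(Q,\delta)$-flat} if $|\log \alpha(xq) - \log \alpha(x)| \leq \delta$ for all $x \in H$ and $q \in Q$. Say that $H$ \emph{has constant $c$} if for every $c' \in (0,c)$ there are a finite $Q \subseteq H$ and $\delta > 0$ such that
\begin{equation} \label{eq:flat}
\Phi(f_{1}, \ldots, f_{k}) \geq c' \prod_{i=1}^{k} \frac{\langle f_{i}, \alpha_{i} \rangle}{\| \alpha_{i} \|_{k}}
\end{equation}
for all finitely supported $f_{i} \geq 0$ and all $(Q,\delta)$-flat $\alpha_{i} \in \ell^{k}(H)$.

\begin{lemma} \label{lem:flat}
A finitely generated virtually nilpotent group of Hirsch length $D$ has constant $c_{k}^{D}$.
\end{lemma}

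\begin{proof}
By induction along a subnormal series, it suffices to treat finite groups, the group $\Z$, and extensions.

\emph{Finite groups have constant $1$.} Bounding the maximum over $\gamma$ below by the average gives $\Phi \geq |H|^{-1} \prod_{i} \|f_{i}\|_{1}$. If $\alpha$ is $(H,\delta)$-flat, then $\langle f,\alpha \rangle / \|\alpha\|_{k} \leq e^{\delta} |H|^{-1/k} \|f\|_{1}$.

\emph{The group $\Z$ has constant $c_{k}$.} For $\eta > 0$ let $\rho(x) := \frac{\eta}{2} e^{-\eta |x|}$, and let $g_{i}(x) := \sum_{n} f_{i}(n) \rho(x-n)$ for $x \in \R$. Since $\log g_{i}$ is $\eta$-Lipschitz (we may assume $f_{i} \not\equiv 0$), rounding down $\gamma$ and the $h_{i}$ gives $\Phi_{\R}(g_{1}, \ldots, g_{k}) \leq e^{2k\eta} \Phi_{\Z}(g_{1}|_{\Z}, \ldots, g_{k}|_{\Z})$. Each $g_{i}|_{\Z}$ is a combination of translates of $f_{i}$ with total weight $\sum_{n} \rho(n) \leq e^{\eta}$. By sublinearity and translation invariance,
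\[
\Phi_{\Z}(f_{1}, \ldots, f_{k}) \geq e^{-3k\eta} \, \Phi_{\R}(g_{1}, \ldots, g_{k}).
\]
If $\alpha_{i}$ is $(\{1\},\delta)$-flat, then $\alpha_{i}(\lfloor x \rfloor) \geq \alpha_{i}(n) e^{-\delta(|x-n|+1)}$, so H\"older's inequality gives
\[
\| g_{i} \|_{k/(k-1)} \| \alpha_{i} \|_{k} \geq \int g_{i}(x) \alpha_{i}(\lfloor x \rfloor) \, dx \geq \frac{e^{-\delta} \eta}{\eta + \delta} \langle f_{i}, \alpha_{i} \rangle.
\]
Combine these bounds with~\eqref{eq:barthe}, and take $\eta$ small and then $\delta$ much smaller.

\emph{Constants multiply under extensions.} Let $Z$ be a normal subgroup of $H$. Suppose that~\eqref{eq:flat} holds on $Z$ with $(c',Q',\delta)$ and on $H/Z$ with $(c'',Q'',\delta)$. Let $Q$ consist of $Q'$ and lifts of the elements of $Q''$, and let the $\alpha_{i}$ be $(Q,\delta)$-flat. For a coset $y \in H/Z$ put
\[
\bar{\alpha}_{i}(y) := \Big( \sum_{x \in y} \alpha_{i}(x)^{k} \Big)^{1/k}, \qquad
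\bar{f}_{i}(y) := \frac{1}{\bar{\alpha}_{i}(y)} \sum_{x \in y} f_{i}(x) \alpha_{i}(x).
\]
Then $\bar{\alpha}_{i}$ is $(Q'',\delta)$-flat, $\|\bar{\alpha}_{i}\|_{k} = \|\alpha_{i}\|_{k}$, and $\langle \bar{f}_{i}, \bar{\alpha}_{i} \rangle = \langle f_{i}, \alpha_{i} \rangle$. Fix cosets $\bar{h}_{2}, \ldots, \bar{h}_{k}$ and $y_{1}$, let $y_{i} := \bar{h}_{i} y_{1}$, and choose $\sigma_{i} \in y_{i}$. As $z_{i}$ runs over $Z$, the element $h_{i} = \sigma_{i} z_{i} \sigma_{1}^{-1}$ runs over $\bar{h}_{i}$. For $\gamma = \sigma_{1} z$ we have $h_{i} \gamma = \sigma_{i} z_{i} z$. Hence the terms of $\Phi_{H}(f_{1}, \ldots, f_{k})$ with $h_{i} \in \bar{h}_{i}$ for all $i$ sum to at least
\[
\Phi_{Z} \big( f_{1}(\sigma_{1} \, \cdot), \ldots, f_{k}(\sigma_{k} \, \cdot) \big) \geq c' \prod_{i=1}^{k} \bar{f}_{i}(y_{i}),
\]
where we used~\eqref{eq:flat} on $Z$ with the $(Q',\delta)$-flat functions $\alpha_{i}(\sigma_{i} \, \cdot)$. Maximizing over $y_{1}$ and summing over the $\bar{h}_{i}$ gives $\Phi_{H}(f_{1}, \ldots, f_{k}) \geq c' \, \Phi_{H/Z}(\bar{f}_{1}, \ldots, \bar{f}_{k})$. Now~\eqref{eq:flat} on $H/Z$ gives~\eqref{eq:flat} on $H$ with $c'c''$.
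\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nilpotent}]
Let $H = \Lambda/W$ be virtually nilpotent with $W$ compact and open. Normalize $|W| = 1$, and choose $r_{0}$ with $W \subseteq \Sigma^{r_{0}}$. Given $R$-padded pairs $(f_{i},F_{i})$ with $\int f_{i} = 1$, let $\bar{f}_{i}(y) := \int_{y} f_{i}$ for $y \in H$, and let $\bar{F}_{i}$ be the set of cosets contained in $F_{i}$. Bounding the maximum over a coset below by the average gives $\Phi_{\Lambda}(f_{1}, \ldots, f_{k}) \geq \Phi_{H}(\bar{f}_{1}, \ldots, \bar{f}_{k})$. Also $|\bar{F}_{i}| \leq |F_{i}|$ and $\{\bar{f}_{i} > 0\} \bar{\Sigma}^{R-r_{0}} \subseteq \bar{F}_{i}$, where $\bar{\Sigma}$ is the image of $\Sigma$.

Fix $c' < c_{k}^{D}$ and take $(Q,\delta)$ from Lemma~\ref{lem:flat}. Let $\theta$ be the probability measure on $H$ proportional to $e^{-\eta \|x\|}$, where $\|x\|$ is the word length with respect to $\bar{\Sigma}$. It exists for every $\eta > 0$, because $H$ has polynomial growth. Let
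\[
\alpha_{i}(x) := \Big( \sum_{y \in \bar{F}_{i}} \theta(y^{-1} x) \Big)^{1/k}.
\]
If $\eta$ is small in terms of $(Q,\delta)$, then $\alpha_{i}$ is $(Q,\delta)$-flat. We have $\|\alpha_{i}\|_{k}^{k} \leq |F_{i}|$, and $\alpha_{i}^{k} \geq \theta(\bar{\Sigma}^{R-r_{0}})$ wherever $\bar{f}_{i} > 0$. So~\eqref{eq:flat} gives $\kappa_{k}(R) \geq c' \theta(\bar{\Sigma}^{R-r_{0}})$, which tends to $c'$ as $R \to \infty$.
\end{proof}

\subsection{A bounded advantage forces nilpotent structure}

\begin{lemma} \label{lem:doubling}
If $\kappa_{2}(R) < C$, then $C > 1$ and there is a nonempty compact open set $A \subseteq \Lambda$ with
\[
|AA^{-1}| \leq 64 C^{4} |A| \qquad \text{and} \qquad |A \Sigma^{R}| \leq 2C |A|.
\]
\end{lemma}

\begin{proof}
Take $R$-padded pairs with $\int f_{i} = 1$ and $\Phi(f_{1},f_{2}) < C/n$, where $n := \sqrt{|F_{1}| |F_{2}|}$. We may assume that $|F_{1}| \leq n$. Fixing $\gamma$ in the definition of $\Phi$, and using symmetry, gives $\max f_{i} \leq \Phi(f_{1},f_{2}) < C/n$ for both $i$. In particular $C > 1$. The set $A_{i} := \{ f_{i} \geq 1/(2|F_{i}|) \}$ carries at least half of the mass of $f_{i}$, so $|A_{i}| \geq n/(2C)$. For $h \in A_{2} A_{1}^{-1}$ the integrand of $\Phi$ is at least $1/(4n^{2})$, so $|A_{2} A_{1}^{-1}| \leq 4Cn$. Ruzsa's triangle inequality~\cite{Tao} now gives
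\[
|A_{1} A_{1}^{-1}| \leq \frac{|A_{1} A_{2}^{-1}| \, |A_{2} A_{1}^{-1}|}{|A_{2}|} \leq 32 C^{3} n \leq 64 C^{4} |A_{1}|.
\]
Finally, $|A_{1} \Sigma^{R}| \leq |F_{1}| \leq n \leq 2C|A_{1}|$. Take $A = A_{1}$.
\end{proof}

A \emph{$K$-approximate group} is a symmetric set $A \ni 1$ such that $K$ left translates of $A$ cover $A^{2}$. We use three results. In each, ``few'' means bounded in terms of $K$ alone.
\begin{itemize}
\item (Tao~\cite[Theorem~4.6]{Tao}.) A nonempty open precompact subset $A$ of a unimodular group with $|AA^{-1}| \leq K|A|$ is covered by few left translates of an open precompact $O_{K}(1)$-approximate group.
\item (Carolino~\cite{Carolino}; see~\cite[Theorem~6.10]{TT}.) An open precompact $K$-approximate group in a locally compact group is covered by few left cosets of a subgroup $L_{0}$ that has a compact normal subgroup $W$ with $L_{0}/W$ a Lie group.
\item (Breuillard, Green, and Tao~\cite[Theorem~1.6]{BGT}.) A finite $K$-approximate group is covered by few left cosets of a virtually nilpotent subgroup.
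\end{itemize}

\begin{proposition} \label{prop:structure}
If $\kappa_{2}$ is bounded, then $\hl(\Lambda) < \infty$.
\end{proposition}

\begin{proof}
Suppose that $\kappa_{2}(R) < C$ for all $R$. Fix a large $R$ and take $A$ from Lemma~\ref{lem:doubling}. Tao's theorem gives an approximate group $A'$, and Carolino's theorem applied to $A'$ gives $L_{0}$ and $W$. The group $L_{0}$ is locally compact, hence closed. Finitely many of its cosets cover an open set, so it is open. The Lie group $L_{0}/W$ is totally disconnected, hence discrete, so $W$ is open too. The set $A'' := (A')^{2} \cap L_{0}$ is an $O_{C}(1)$-approximate group, and $O_{C}(1)$ left translates of it cover $A'$, one for each coset of $L_{0}$ that meets $A'$. The image of $A''$ in $L_{0}/W$ is finite, so the theorem of Breuillard, Green, and Tao applies to it. Pulling back, we obtain a subgroup $L \supseteq W$ with $L/W$ virtually nilpotent such that $m$ left cosets of $L$ cover $A$. Here $m$ depends only on $C$.

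Choose $g$ with $|A \cap gL| \geq |A|/m$. If $L$ had infinite index, then $\Sigma^{R}$ would meet at least $R+1$ distinct right cosets $Lb$, because $\Sigma$ generates $\Lambda$. The corresponding sets $(A \cap gL)b$ are disjoint subsets of $A\Sigma^{R}$, so we would have $(R+1)/m \leq 2C$. Taking $R > 2Cm$, we conclude that $L$ has finite index.

Thus $W$ has finitely many conjugates in $\Lambda$. Their intersection $W'$ is compact, open, and normal. The group $L/W'$ is an extension of a virtually nilpotent group by the finite normal subgroup $W/W'$. It is therefore virtually nilpotent, as one sees by passing to the centralizer of $W/W'$. Hence so is $\Lambda/W'$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:transitive} and~\ref{thm:general}]
For an exhaustive protocol, Lemma~\ref{lem:reduction} gives $\liminf_{t} J_{k}(\mu_{t};o) \geq \kappa_{k}(R)$ almost surely, for all $R$ and $\ell$. Let $R \to \infty$, apply Propositions~\ref{prop:nilpotent} and~\ref{prop:structure} to $\Lambda_{\ell}$, and let $\ell \to \infty$. We find that $\liminf_{t} J_{2}(\mu_{t};o) \geq 2^{D}$, including when $D = \infty$, and that $\liminf_{t} J_{k}(\mu_{t};o) \geq c_{k}^{D} \geq (2k)^{D/2}$ when $D < \infty$ and $k \geq 2$. Lemma~\ref{lem:formula} and Fatou's lemma complete the proof.
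\end{proof}

\section{Source obfuscation} \label{sec:obfuscation}

On $\Z^{D}$ there is a simple way to match the lower bound. The source draws a random point $U$ of a Euclidean ball $\Omega$, and at stage $n$ it infects the lattice points of $v + n(\Omega - U)$. These sets are nested because $\Omega$ is convex. In a nilpotent group we dilate the central directions so much faster than the others that the group law becomes asymptotically addition. This is why the Hirsch length appears rather than the degree of growth. A general amenable network is then exhausted by subgraphs with finitely many orbits, to which the construction applies.

Let $\beta_{1}(D) := 1$, $\beta_{2}(D) := 2^{D}$, and $\beta_{k}(D) := C_{D} k^{D/2}$ for $k \geq 3$. Here $C_{0} = 1$, and $C_{D} \geq 2^{D}$ is a sufficiently large nondecreasing sequence.

\subsection{Graphs with finitely many orbits}

\begin{proposition} \label{prop:construction}
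Let a compactly generated group $\Lambda$ act on an infinite, connected, locally finite graph $X$ with compact open stabilizers and finitely many orbits, and suppose that $\hl(\Lambda) = D < \infty$. For every $k$ there is a $\Lambda$-invariant protocol on $X$ such that $R_{t} \to \infty$, uniformly in the source and in the randomness, and
\[
\limsup_{t \to \infty} \, \max_{u} J_{k}(\mu_{t};u) \leq \beta_{k}(D).
\]
The same protocol works for $k=1$ and $k=2$.
\end{proposition}

Together with Lemma~\ref{lem:formula}, this completes the proof of Theorem~\ref{thm:transitive}.

\begin{proof}
Throughout, $n$ is large and the implied constants do not depend on $n$.

\emph{Step 1: coordinates on the group.} Let $H = \Lambda/W$ be virtually nilpotent with $W$ compact and open. Let $N$ be a torsion-free nilpotent normal subgroup of $H$ of finite index, and let $\cT$ be a set of coset representatives. Write the upper central series of $N$ as $N = N_{1} > \cdots > N_{s+1} = \{1\}$. Then $N_{i}/N_{i+1} \cong \Z^{D_{i}}$ with $\sum_{i} D_{i} = D$, and $D \geq 1$ because $X$ is infinite. A Mal'cev basis adapted to this series identifies each $x \in N$ with a vector $(x_{1}, \ldots, x_{s}) \in \Z^{D}$, whose $i$th \emph{block} is $x_{i} \in \Z^{D_{i}}$.

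Conjugation by $\tau \in H$ acts on $N_{i}/N_{i+1}$ by a matrix $M_{\tau,i}$ that depends only on $\tau N$. We may therefore fix on each $\R^{D_{i}}$ a Euclidean norm invariant under these matrices. Let $M_{\tau}$ be the block diagonal matrix with blocks $M_{\tau,i}$. The differences
\begin{equation} \label{eq:errors}
(xy)_{i} - x_{i} - y_{i}, \qquad (x^{-1})_{i} + x_{i}, \qquad (\tau x \tau^{-1})_{i} - M_{\tau,i} x_{i} \quad (\tau \in \cT)
\end{equation}
depend only on the blocks of index less than $i$, since $N_{i}/N_{i+1}$ is central in $N/N_{i+1}$. They are polynomials, because products and powers are polynomial in Mal'cev coordinates~\cite{Hall}. Let $p$ bound their degrees, and set $e_{0} := 0$ and $e_{i} := (p+1) e_{i-1} + 3$. Let $\Delta_{n}$ be the linear map that multiplies block $i$ by $n^{e_{i}}$. Call $x$ \emph{moderate} if $\Delta_{n}^{-1} x = O(1)$. For moderate $x$ and $y$, the differences in~\eqref{eq:errors} are $O(n^{p e_{i-1}}) = O(n^{e_{i}-3})$.

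\emph{Step 2: coordinates on the graph.} The group $H$ acts on the $W$-orbits of vertices with finite stabilizers, so $N$ acts on them freely, with finitely many orbits. Choose representatives $Wo_{1}, \ldots, Wo_{q}$ of these orbits, and define $\xi(v) \in N$ by $Wv = \xi(v) W o_{j}$. The map $\xi$ is onto, finite-to-one, and $W$-invariant. Thus $\xi(\gamma v)$ makes sense for $\gamma \in H$, as does $\gamma F$ for a $W$-invariant set $F$. There is a finite set $Y \subseteq N$ such that
\begin{equation} \label{eq:xi}
\xi(yv) = y \, \xi(v) \ \ (y \in N), \qquad
\xi(\tau v) \in \tau \xi(v) \tau^{-1} Y \ \ (\tau \in \cT), \qquad
\xi(u) \in \xi(v) Y \ \ (u \sim v).
\end{equation}

\emph{Step 3: a connected shape.} Define
\[
I_{n} := \{ x \in N : \|x_{i}\| \leq n^{e_{i}} + n \ \ \forall i \}, \qquad
Q_{n} := \{ x \in N : \|x_{i}\| \leq n^{e_{i}} + n^{e_{i}-1} \ \ \forall i \}.
\]
We claim that all vertices within distance $n$ of $\xi^{-1}(I_{n})$ lie in a single component $F_{n}$ of the subgraph induced by $\xi^{-1}(Q_{n})$.

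Multiplying a moderate $x$ on the right by an element of a fixed finite set changes $x_{i}$ by $O(n^{p e_{i-1}})$. So a walk of $n$ steps changes block $i$ of $\xi$ by $O(n^{e_{i}-2})$, and if it starts in $\xi^{-1}(I_{n})$ then it stays in $\xi^{-1}(Q_{n})$. Next, we move any $x \in I_{n}$ to the identity by multiplying on the right by basis elements and their inverses. We clear the blocks in the order $1, \ldots, s$, each along a lattice path within $O(1)$ of a straight segment. Before the turn of block $i$ there are $O(n^{e_{i-1}})$ moves, which change it by $O(n^{(p+1)e_{i-1}}) = O(n^{e_{i}-3})$ in total. After its turn it remains zero. Hence $\|x_{i}\| \leq n^{e_{i}} + O(n^{e_{i}-2})$ throughout. Two vertices whose coordinates are equal or differ by one move are joined in $X$ by a path of bounded length, since such pairs fall into finitely many orbits. These paths stay in $\xi^{-1}(Q_{n})$, which proves the claim. The set $F_{n}$ is finite and $W$-invariant.

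\emph{Step 4: nested random translates.} Let $\Omega \subseteq \R^{D}$ be the product of the closed unit balls of the blocks. Let $\varphi$ be a bounded upper semicontinuous probability density that vanishes outside $\Omega$ and is invariant under every $M_{\tau}$. The source $v$ draws $U$ with density $\varphi$ and, independently, a uniform coset of $N$ in $H$. Let $a_{n} \in I_{n}$ be $\Delta_{n} U$ rounded down coordinatewise. Let $\gamma_{n}$ be the unique element of the chosen coset with $\xi(\gamma_{n} v) = a_{n}$, and put
\[
T_{n} := \gamma_{n}^{-1} F_{n}.
\]
This set is connected and contains $B_{n}(v)$. The construction is $\Lambda$-invariant, because for the source $gv$ the sequence $(\gamma_{n} g^{-1})_{n}$ has the required law.

We check that $T_{n} \subseteq T_{n+1}$. Note that $\gamma_{n+1} = a_{n+1} a_{n}^{-1} \gamma_{n}$. If $u \in T_{n}$, then $y := \xi(\gamma_{n} u) \in Q_{n}$ and $\xi(\gamma_{n+1} u) = a_{n+1} a_{n}^{-1} y$. By~\eqref{eq:errors}, block $i$ of this element has norm at most
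\[
\big( (n+1)^{e_{i}} - n^{e_{i}} \big) + \big( n^{e_{i}} + n^{e_{i}-1} \big) + O(n^{e_{i}-3}) \leq (n+1)^{e_{i}} + (n+1)^{e_{i}-1}.
\]
So $\gamma_{n+1} T_{n} \subseteq \xi^{-1}(Q_{n+1})$. This set is connected and meets $\xi^{-1}(I_{n+1})$, so it lies in $F_{n+1}$.

\emph{Step 5: the likelihood.} Let $\mu^{(n)}(v,\cdot)$ be the law of $T_{n}$. We claim that, uniformly in $u$ and in $n_{1}, \ldots, n_{k} \in \{n,n+1\}$,
\begin{equation} \label{eq:mixed}
\sum_{S_{1} \ni u} \; \sum_{S_{2}, \ldots, S_{k}} \max_{v} \prod_{i=1}^{k} \mu^{(n_{i})}(v,S_{i}) \leq \vol(\Omega) \, \Phi_{\R^{D}}(\varphi, \ldots, \varphi) + o(1).
\end{equation}
Let $\pi_{n}$ be the law of $a_{n}$, so that $\p_{v}(\gamma_{n} = \gamma) = \pi_{n}(\xi(\gamma v))/|\cT|$. Splitting each set according to the element of $H$ that produced it, we bound the left side of~\eqref{eq:mixed} by
\[
|\cT|^{-k} \sum_{g_{1} \in H : \, \xi(g_{1} u) \in Q_{n+1}} \; \sum_{g_{2}, \ldots, g_{k} \in H} \max_{v} \prod_{i=1}^{k} \pi_{n_{i}}(\xi(g_{i} v)).
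\]
There are $|\cT| |Q_{n+1}| = (1+o(1)) |\cT| \vol(\Omega) \det \Delta_{n}$ choices of $g_{1}$. The inner sum does not depend on $g_{1}$, so we evaluate it at $g_{1} = 1$. Write $g_{i} = y_{i} \tau_{i}$ with $y_{i} \in N$ and $\tau_{i} \in \cT$. If the product is nonzero, then $\xi(v)$ and all $\xi(g_{i} v)$ are moderate, and hence so are the $y_{i}$. By~\eqref{eq:errors} and~\eqref{eq:xi},
\[
\Delta_{n}^{-1} \xi(g_{i} v) = \Delta_{n}^{-1} y_{i} + M_{\tau_{i}} \Delta_{n}^{-1} \xi(v) + o(1).
\]
Fix $\eta > 0$ and let $\varphi_{\eta}(z) := \max_{\|z'-z\| \leq \eta} \varphi(z')$, which is again invariant under each $M_{\tau}$. For large $n$, and for all $h_{i}$ in the cells $\Delta_{n}^{-1}(y_{i} + [0,1)^{D})$, it follows that
\[
\max_{v} \prod_{i=1}^{k} \pi_{n_{i}}(\xi(g_{i} v)) \leq (\det \Delta_{n})^{-k} \sup_{z} \, \varphi_{\eta}(z) \prod_{i=2}^{k} \varphi_{\eta}(M_{\tau_{i}}^{-1} h_{i} + z).
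\]
Average over these cells, and sum over the $y_{i}$ and $\tau_{i}$. Since $|\det M_{\tau}| = 1$, the inner sum is at most $|\cT|^{k-1} (\det \Delta_{n})^{-1} \Phi(\varphi_{\eta}, \ldots, \varphi_{\eta})$. As $\eta \downarrow 0$, the integrand of $\Phi(\varphi_{\eta}, \ldots, \varphi_{\eta})$ decreases to that of $\Phi(\varphi, \ldots, \varphi)$, by upper semicontinuity and compactness. This proves~\eqref{eq:mixed}.

\emph{Step 6: timing.} A snapshot taken during the passage from $T_{n}$ to $T_{n+1}$ may reveal the source, so we make it unlikely that any given time falls in such a passage. Let $m_{n} := |F_{n+1}|$ and $b_{n} := \max_{u} |B_{m_{n}}(u)|$. The protocol first floods $T_{n_{0}}$ for a fixed large $n_{0}$, and then runs phases $n = n_{0}, n_{0}+1, \ldots$. Phase $n$ lasts $n m_{n} b_{n} + m_{n}$ steps. In it the protocol waits for an independent uniform time in $\{1, \ldots, n m_{n} b_{n}\}$, spends $m_{n}$ steps flooding $T_{n+1}$, and then waits for the phase to end.

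At each time $t$ in phase $n$ we have $R_{t} \geq n$, and $\mu_{t}$ is a mixture of $\mu^{(n)}$, $\mu^{(n+1)}$, and a third kernel of weight at most $1/(n b_{n})$. Expand~\eqref{eq:J} using sublinearity. In the terms that involve the third kernel, replace the maximum by a sum over $v \in B_{m_{n}}(u)$. These terms contribute at most $k/n$. The remaining terms are bounded by~\eqref{eq:mixed}. Hence
\[
\limsup_{t} \max_{u} J_{k}(\mu_{t};u) \leq \vol(\Omega) \, \Phi(\varphi, \ldots, \varphi).
\]

\emph{Step 7: choosing $\varphi$.} For $k \leq 2$ let $\varphi$ be uniform on $\Omega$. The last bound is then $1$ for $k=1$, and $\vol(\Omega - \Omega)/\vol(\Omega) = 2^{D}$ for $k=2$.

For $k \geq 3$, note that the bound is unchanged by linear changes of coordinates, so we may assume that the norms are standard. Let $\varphi = \psi^{2}$, where $\psi$ is a fixed product of smooth radial functions of the blocks. Put $g_{h}(z) := \psi(z) \prod_{i=2}^{k} \psi(z+h_{i})$, so that $\Phi(\varphi, \ldots, \varphi) = \int \|g_{h}\|_{\infty}^{2} \, dh$. The Sobolev inequality, rescaled by $\sqrt{k}$, gives
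\[
\|g_{h}\|_{\infty}^{2} \leq O_{D}(1) \left( k^{D/2} \|g_{h}\|_{2}^{2} + k^{-D/2} \| \nabla^{D} g_{h} \|_{2}^{2} \right).
\]
We have $\int \|g_{h}\|_{2}^{2} \, dh = 1$. By Plancherel's theorem, $\int \| \nabla^{D} g_{h} \|_{2}^{2} \, dh = \E \| \zeta_{1} + \cdots + \zeta_{k} \|^{2D}$, where the $\zeta_{i}$ are independent with density proportional to $|\wh{\psi}|^{2}$. They are symmetric and have all moments, so this expectation is $O(k^{D})$. Thus $\vol(\Omega) \Phi(\varphi, \ldots, \varphi) = O(k^{D/2})$. The constant depends only on $(D_{1}, \ldots, D_{s})$, for which there are finitely many possibilities given $D$.
\end{proof}

\subsection{General amenable networks}

We record what we need on each piece of the network. In the following lemma the graph may be finite, and $\beta_{1}(\infty) := 1$.

\begin{lemma} \label{lem:piece}
Let a compactly generated group $\Lambda$ act on a connected, locally finite graph $X$ with compact open stabilizers and finitely many orbits. Suppose either that $\hl(\Lambda) \leq D < \infty$, or that $k=1$ and $\Lambda$ is amenable and unimodular. For all $R$ and $\varepsilon > 0$ there is a $\Lambda$-invariant kernel $\mu$ with rational values such that $\mu(v,\cdot)$ is supported on connected sets containing $B_{R}(v)$, and $\max_{u} J_{k}(\mu;u) \leq \beta_{k}(D) + \varepsilon$.
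\end{lemma}

\begin{proof}
If $X$ is finite, always use the set $X$, which gives $J_{k} = 1$. If $X$ is infinite and $\hl(\Lambda) \leq D < \infty$, take $\mu_{t}$ from Proposition~\ref{prop:construction} with $t$ large. Up to symmetry it has finitely many nonzero values, which we may perturb to be rational.

In the remaining case $X$ is an amenable graph~\cite[Section~8.2]{LP}. Increase $R$ so that every ball of radius $R$ meets every orbit. Given $\eta > 0$, a suitable component $F$ of a F{\o}lner set satisfies $|F \setminus F^{\circ}| \leq \eta |F|$, where $F^{\circ} := \{ v : B_{R}(v) \subseteq F \}$. Let $n(v)$ and $n^{\circ}(v)$ count the sets in $\Lambda F$ that contain $v$ and $B_{R}(v)$, respectively. By~\eqref{eq:orbit},
\[
n(v) = |F \cap \Lambda v| \, \frac{|\Lambda_{v}|}{|\Lambda_{F}|}, \qquad n^{\circ}(v) = |F^{\circ} \cap \Lambda v| \, \frac{|\Lambda_{v}|}{|\Lambda_{F}|}.
\]
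Since $|\Lambda_{v}|$ takes finitely many values, $n(v) - n^{\circ}(v) \leq O(\eta) \max n$. By the choice of $R$ we have $n^{\circ}(v) \leq \min n$ for every $v$. These two facts give $\min n^{\circ} \geq (1 - O(\eta)) \max n$. Let $\mu(v,\cdot)$ be uniform on the $n^{\circ}(v)$ sets. Then $J_{1}(\mu;u) \leq n(u) / \min n^{\circ} \leq 1 + O(\eta)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:general}]
Let $(G,o)$ be amenable, and assume that $k=1$ or $D < \infty$. Write $\beta := \beta_{k}(D)$.

\emph{Cutting the network.} Call the isomorphism class of $(G,v)$ the \emph{type} of $v$. Changing the root defines a countable Borel equivalence relation $\cR$ on the standard Borel space of types. By mass transport, the law of the type of $o$ is quasi-invariant. Pushing the vectors $\lambda_{n}(v,\cdot)$ forward to types does not increase $\ell^{1}$ distances, so $\cR$ is amenable. The theorem of Connes, Feldman, and Weiss (\cite{CFW}; see~\cite[Theorem~10.1]{KM}) now states that, off an invariant null set, $\cR$ is an increasing union of Borel equivalence relations $\cR_{n}$ with finite classes.

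Let $G_{n}$ be the spanning subgraph of $G$ formed by the edges whose endpoints have $\cR_{n}$-related types. These subgraphs are $\Gamma$-invariant and increase to $G$. Let $X$ be a component of $G_{n}$, and let $\Lambda$ be its stabilizer in $\Gamma$. Any automorphism that maps some vertex of $X$ into $X$ lies in $\Lambda$. So $\Lambda$ is open, and its orbits on $X$ correspond to the finitely many types that occur in $X$. Since $X$ is connected and locally finite, $\Lambda$ is compactly generated, and so $\hl(\Lambda) \leq D$.

The vectors $\lambda_{n}(o,\cdot)$ are asymptotically invariant under $\Gamma$, uniformly on compact sets. As $\Gamma$ acts on $V$ with compact stabilizers, it is amenable. It is unimodular by Lemma~\ref{lem:unimodular}, and the open subgroup $\Lambda$ inherits both properties. Thus Lemma~\ref{lem:piece} applies to every component of every $G_{n}$.

The kernels that it provides can be chosen measurably and invariantly. Indeed, such a kernel is specified by a finite list of pairs $(v,S)$ with rational weights. Fix a Borel linear order on types, and a Borel choice for each type of a representative rooted network with vertex set $\mathbb{N}$~\cite[Section~2]{AL}. In the representative of the least type occurring in $X$, take the first of the countably many lists that works. Transport the resulting kernel to $X$ by an isomorphism. By $\Lambda$-invariance, the result does not depend on the isomorphism.

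\emph{The protocol.} We define integers $m_{n}$ and nested random sets $T_{n}$ containing the source $v$, such that $T_{n}$ is connected in $G_{n}$ and $|T_{n}| \leq m_{n}$. Start with $T_{0} = \{v\}$ and $m_{0} = 1$. At stage $n$, choose a kernel on every component of $G_{n}$ as above, with $R = m_{n-1} + n$ and $\varepsilon = 1/n$. Call a component \emph{active} if its kernel uses only sets of size at most $m_{n}$. Take $m_{n} \geq m_{n-1}$ so large that the component of $o$ is active with probability at least $1 - 2^{-n}$.

If the component of $v$ is active, sample $T_{n}$ from its kernel. Then $T_{n}$ contains the ball of radius $m_{n-1} + n$ around $v$ in $G_{n}$, so it contains $T_{n-1}$. Otherwise set $T_{n} := T_{n-1}$. In either case spend $m_{n}$ steps flooding $T_{n}$. By the Borel--Cantelli lemma the component of the source is eventually always active, so the protocol is exhaustive.

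At time $t_{n} := m_{1} + \cdots + m_{n}$ the infected set is $T_{n}$, which lies within one component of $G_{n}$. So $J_{k}(\mu_{t_{n}};u)$ depends only on the kernel in the component of $u$. It is at most $\beta + 1/n$ if that component is active, and it equals $J_{k}(\mu_{t_{n-1}};u)$ otherwise. Since $J_{k}(\mu_{0};u) = 1$, by induction it is always at most $\beta + 1$. Lemma~\ref{lem:formula} gives $\Adv_{k}(t_{n}) \leq \beta + 1/n + 2^{-n}$, and hence $\Pi_{k} \leq \beta$.
\end{proof}

\section{Local spreading against multiple snapshots} \label{sec:local}

In this section we prove Theorem~\ref{thm:local}. Recall that we may assume that $G$ is unimodular.

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
The source $v$ draws independent points $x_{n}$, uniform in $B_{2^{n}}(v)$, for $n \geq 0$. Let $T_{n} := B_{3 \cdot 2^{n}}(x_{n})$, so that $B_{2^{n+1}}(v) \subseteq T_{n} \subseteq B_{2^{n+2}}(v) \subseteq T_{n+1}$. Phase $n$ floods $T_{n}$ and lasts $6 \cdot 2^{n}$ steps. During it $t \leq 12 \cdot 2^{n}$ and $R_{t} \geq 2^{n}$, so $R_{t} \geq t/12$.

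In phase $n$ the snapshot is a function of $(x_{n-1},x_{n})$, where $x_{-1} := v$. Split~\eqref{eq:J} according to the values of these $2k$ points. In a nonzero term they all lie within distance $5 \cdot 2^{n}$ of $u$. Hence
\[
J_{k}(\mu_{t};u) \leq \left( |B_{5 \cdot 2^{n}}(u)| \, / \, |B_{2^{n-1}}(u)| \right)^{2k}.
\]
The ratio is bounded, since by Trofimov's theorem and the Bass--Guivarc'h formula $|B_{r}(u)| \asymp r^{d}$ for some $d$.
\end{proof}

For part~(b) we replace the structure theorem by a direct argument. If $A\Sigma^{R}$ is not much larger than $A$, then a bounded number of elements that nearly preserve $A$ suffices to travel a long distance. Products of such elements grow slowly, and this limits the growth of the graph.

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Take $\ell = 1$, so that $\Lambda_{1} = \Gamma$ and $|\Sigma^{n}| = |\Gamma_{o}| \, |B_{n}(o)| \geq |\Gamma_{o}| e^{gn}$ for some $g > 0$. By Lemmas~\ref{lem:formula} and~\ref{lem:reduction}, $\Adv_{2}(t) \geq \kappa_{2}(R)/4$. Let $C > \kappa_{2}(R)$, take $A$ from Lemma~\ref{lem:doubling}, and put $K := 64C^{4}$, $M := 2C$, and $s := \lfloor R/(2M) \rfloor$.

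Build sets $Y_{j} \subseteq \Sigma^{js}$ as follows, starting from $Y_{0} = \{1\}$. If some $b \in \Sigma^{(j+1)s}$ has $|Ab \cap AY_{j}| < |A|/2$, add one such $b$ to form $Y_{j+1}$. Otherwise stop. We have $|AY_{j}| \geq (j+2)|A|/2$, while $|AY_{j}| \leq |A\Sigma^{R}| \leq M|A|$ as long as $j \leq 2M$. So the process stops at some $j$ with $|Y_{j}| \leq 2M$. Then for each $b \in \Sigma^{(j+1)s}$ there is $y \in Y_{j}$ with $|Ab \cap Ay| \geq |A|/(4M)$. Setting $P := \{ h : |A \cap Ah| \geq |A|/(4M) \}$, we get $\Sigma^{(j+1)s} \subseteq P \Sigma^{js}$. By induction,
\begin{equation} \label{eq:cover}
\Sigma^{(j+m)s} \subseteq P^{m} \Sigma^{js} \qquad \text{for all } m \geq 1.
\end{equation}

We bound the growth of $P^{m}$ by an argument from~\cite[Section~4]{Tao}. Let $x = a h_{1} \cdots h_{m} {a'}^{-1}$ with $a,a' \in A$ and $h_{i} \in P$. For any $b_{i} \in A \cap A h_{i}^{-1}$,
\[
x = (a b_{1}^{-1}) (b_{1} h_{1} b_{2}^{-1}) \cdots (b_{m} h_{m} {a'}^{-1})
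\]
is a product of $m+1$ elements of $AA^{-1}$. The $i$th partial product is $a h_{1} \cdots h_{i-1} b_{i}^{-1}$, so the first $m$ partial products range independently over sets of measure at least $|A|/(4M)$. Hence the $(m+1)$-fold convolution of $\one_{AA^{-1}}$ is at least $(|A|/(4M))^{m}$ at $x$. Integrating over $x$ gives
\[
|A P^{m} A^{-1}| \leq (4MK)^{m} K |A|.
\]
Finitely many right translates of $A^{-1}$ cover $\Sigma^{js}$. So~\eqref{eq:cover} gives $|\Sigma^{ms}| = O((4MK)^{m})$ as $m \to \infty$, and therefore
\[
g \left\lfloor \frac{R}{4C} \right\rfloor \leq \log(4MK) = \log(512 C^{5}).
\]
Since $C > 1$, this forces $C \geq c' R / \log R$ for some $c' > 0$ depending only on $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(c)]
The vertices of $\mathrm{DL}(2,2)$ are the pairs $(\omega,j)$, where $j \in \Z$ is the \emph{height} and $\omega$ is a finitely supported $\{0,1\}$-labeling of the edges of $\Z$. The vertices $(\omega,j)$ and $(\omega',j+1)$ are adjacent if $\omega$ and $\omega'$ agree off the edge $\{j,j+1\}$. This is a Cayley graph of the lamplighter group, so it is unimodular. Its automorphisms preserve height differences up to a global sign~\cite{BNW}.

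Let $T_{n}(v)$ be the component of $v$ among the vertices whose height is within $n$ of that of $v$. It contains $B_{n}(v)$ and has $(2n+1)4^{n}$ vertices. Let the protocol flood $T_{1}(v), T_{2}(v), \ldots$ in turn. While it passes from $T_{n}(v)$ to $T_{n+1}(v)$, we have $R_{t} \geq n$ and $|V_{t}| \leq (2n+3)4^{n+1}$. The $4^{n}$ vertices of $T_{n}(v)$ at the height of $v$ have the same sets $T_{n}$ and $T_{n+1}$ as $v$, and so they produce the same snapshots. The MLE thus succeeds with probability at most $4^{-n}$, for every $k$. Hence $\Adv_{k}(t) \leq 8n + 12$.
\end{proof}

\section{Discussion} \label{sec:discussion}

For exhaustive protocols, the ability to keep a source nearly uniform among the infected nodes is decided by the first two snapshots. The first tests whether the network is amenable, and the second measures its symmetry dimension. Later snapshots cost only a polynomial factor. The two obstructions differ in practice. Symmetry can be removed by letting nodes reuse random seeds, whereas nonamenability cannot be removed by any invariant choice of marks.

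Several limitations should be kept in mind. The first is that our results concern exhaustive protocols, and this assumption cannot simply be dropped. On a Cayley graph of a free group with marked edges, a protocol can confine the rumor to one line and achieve $\Adv_{2} \to 2$, while most nodes never hear it. The perfectly obfuscating adaptive diffusion on trees is also not exhaustive~\cite{RR}. We do not classify the networks on which protocols of this kind resist multiple snapshots.

The second is speed. The protocols that attain the exact constant $2^{D}$ are slow, and on general networks we control the advantage only along a sequence of times. Theorem~\ref{thm:local}(a) reaches linear speed at all times, but with a worse constant. It would be interesting to find the best constant at linear speed. On the Heisenberg group, for example, our optimal shapes are much longer in the central direction than metric balls are.

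Finally, some quantitative questions remain. We expect that the logarithm in Theorem~\ref{thm:local}(b) can be removed. For graphs of intermediate growth our proof gives no rate, although the effective structure theorems announced in~\cite{JT} may provide one. For $k \geq 3$ we determine $\Pi_{k}$ only up to a factor depending on $D$. Is $\Pi_{k}$ the same for all amenable networks of symmetry dimension $D$?

\end{document}
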